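\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Assu}{Assumption}[section]
\newtheorem{Prob}{Challenge}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\adj}{^{\top}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{How Far from an Ellipsoid Must a Fast\\ Cutting-Plane Method Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cutting-plane method for a system of linear inequalities in $n$ variables keeps the solutions inside a convex body, the localizer. To shrink its volume by the factor $e^{nL}$, the ellipsoid method takes on the order of $n^2L$ iterations, while the center-of-gravity method takes $nL$. We determine how far the localizers must depart from ellipsoids to close this gap. If they must stay within a factor $d$ of an ellipsoid, the best possible iteration count is of order $n^{3/2}L/d$, up to a factor $\sqrt{\ln n}$, for $1.01\le d\le\sqrt{n/\ln n}$. Thus deforming the ellipsoids by one percent lowers the exponent from $2$ to $3/2$, and no bounded deformation lowers it further. The order $nL$ becomes attainable when $d$ reaches order $\sqrt n$, and not before. If instead the localizers must be centrally symmetric to within a factor $1-\varepsilon$, the best possible count is $\Theta(nL/\max\{\varepsilon,1/n\})$. So any fixed amount of asymmetry already permits the optimal order. The upper bounds come from two new methods. Both are oblivious: they return a solution or a certificate of infeasibility without knowing which exists.
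\end{abstract}

\section{Introduction, preliminaries, and summary of results}\label{s:intro}

Consider a system of $m$ linear inequalities in $n$ variables,
\[
(P):\quad A\adj x\le u\ ,
\]
accessed through an oracle. Given a point, the oracle either confirms that it solves $(P)$ or returns an inequality that it violates. The ellipsoid method keeps the solutions inside an ellipsoid, whose volume falls by a factor of about $1-\frac1{2n}$ per iteration. The Oblivious Ellipsoid Algorithm (OEA) of Lamperski, Freund, and Todd \cite{lft} also certifies infeasibility, at the slower guaranteed rate $1-\frac1{2m}$. Methods that keep a general polytope can reduce the volume by a constant factor.

Between ellipsoids and general polytopes lie many other families of bodies. As \cite{lft} recalls, Yamnitsky and Levin \cite{yl} used simplices, but their guarantee is weaker than that of the ellipsoid method. We ask which geometric features of the enclosing bodies govern the achievable speed.

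An ellipsoid has two conspicuous features: it is round, and it is centrally symmetric. Each can be relaxed by degrees. For $d\ge1$, let $\cE(d)$ be the class of convex bodies $K\subset\R^n$ such that
\[
z+E\ \subseteq\ K\ \subseteq\ z+dE
\]
for some point $z$ and some ellipsoid $E$ centered at the origin. For $0\le\varepsilon<1$, let $\cS(\varepsilon)$ be the class of convex bodies $K$ such that
\[
z-(1-\varepsilon)(K-z)\ \subseteq\ K\quad\text{for some } z\in K\ .
\]
The latter says that the Minkowski symmetry of $K$ is at least $1-\varepsilon$; see \cite{bf}. Both classes are affinely invariant, and they lead to two challenges.

\begin{Prob}[{\bf Nearly Ellipsoidal Localization}]\label{c1}
Find the best convergence rate of a cutting-plane method whose enclosing bodies all belong to $\cE(d)$.
\end{Prob}

\begin{Prob}[{\bf Nearly Symmetric Localization}]\label{c2}
Find the best convergence rate of a cutting-plane method whose enclosing bodies all belong to $\cS(\varepsilon)$.
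\end{Prob}

The following assumption is in force throughout.

\begin{Assu}\label{assu}
We have $n\ge2$, and $(P)$ includes the inequalities of a known box $\cB:=[-R,R]^n$. The target volume is $(2r)^n$, where $L:=\ln(R/r)\ge2\ln n+16$.
\end{Assu}

The bound on $L$ serves only to absorb start-up costs.

\subsection{Schematic of a Localization Method}

Algorithm \ref{a:schem} describes the methods under study. The bodies $K_t$ are called \emph{localizers}.

\begin{algorithm}[H]
\caption{Schematic of a localization method}\label{a:schem}
\begin{algorithmic}[1]
\State Choose a convex body $K_0\supseteq\cB$. Set $P_0:=\cB$ and $t:=0$.
\State Choose $x_t\in\R^n$ and call the oracle. If $x_t$ solves $(P)$, return it and stop.\label{st:q}
\State Let $H_t=\{x:a_t\adj x\le u_t\}$ be the violated inequality received. Set $P_{t+1}:=P_t\cap H_t$.
\State If $P_{t+1}=\emptyset$, return a Farkas certificate for the inequalities defining $P_{t+1}$ and stop.
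\State Choose a convex body $K_{t+1}\supseteq K_t\cap H_t$. Increase $t$ and go to Step \ref{st:q}.
\end{algorithmic}
\end{algorithm}

Every choice may be an arbitrary function of the history. In particular, $x_t$ need not be a center of $K_t$. The one structural requirement is the usual containment
\begin{equation}\label{e:nest}
K_{t+1}\ \supseteq\ K_t\cap H_t\ .
\end{equation}
It holds for the central-cut and deep-cut ellipsoid updates and for the update of OEA. It also holds for the method of Yamnitsky and Levin, the center-of-gravity method, and the polytopes of Vaidya's method.

For a class $\cC$ of convex bodies, let $T(\cC)$ be the least $T$ with the following property. Some method with all localizers in $\cC$, on every system and with every oracle, either stops or reaches $\vol K_t\le(2r)^n$ within $T$ iterations. The ellipsoid method shows that $T(\cC)=O(n^2L)$ for each of our classes.

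\subsection{Summary of Main Results}

Our first theorem answers Challenge \ref{c1}, up to logarithmic factors, whenever $d$ is bounded away from $1$.

\begin{Th}\label{t:round}
For $1<d\le\sqrt n$,
\[
\frac{n^{3/2}L}{42\,d}\ \le\ T(\cE(d))\ \le\ O\!\left(\frac{n^{3/2}\sqrt{\ln n}}{d-1}+n\ln n\right)L\ .
\]
For $d\ge2\sqrt n$ we have $T(\cE(d))=\Theta(nL)$.
\end{Th}

Our second theorem answers Challenge \ref{c2} up to an absolute constant.

\begin{Th}\label{t:sym}
For $0\le\varepsilon\le\frac12$ and $\mu:=\max\{\varepsilon,1/n\}$,
\[
\frac{nL}{14\,\mu}\ \le\ T(\cS(\varepsilon))\ \le\ O\!\left(\frac{nL}{\mu}\right).
\]
\end{Th}

Table \ref{tab} collects the consequences. Roundness and symmetry turn out to be very different obstacles. The cost of symmetry disappears under any fixed relaxation. Roundness costs a factor of about $\sqrt n$ under every fixed relaxation, small or large.

\begin{table}[h]
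\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
Localizers & Lower bound & Upper bound\\
\hline\hline
$\cE(d)$, any fixed $d>1$ & $n^{3/2}L$ & $n^{3/2}\sqrt{\ln n}\,L$\\ \hline
$\cE(d)$, $2\le d\le\sqrt{n/\ln n}$ & $n^{3/2}L/d$ & $n^{3/2}\sqrt{\ln n}\,L/d$\\ \hline
$\cE(d)$, $d\ge2\sqrt n$ & $nL$ & $nL$\\ \hline
$\cS(\varepsilon)$, $\varepsilon\le1/n$ & $n^2L$ & $n^2L$\\ \hline
$\cS(\varepsilon)$, $1/n\le\varepsilon\le1/2$ & $nL/\varepsilon$ & $nL/\varepsilon$\\ \hline
\end{tabular}
\caption{Orders of the optimal number of iterations.}\label{tab}
\end{table}

Both new methods are oblivious in the sense of \cite{lft}. Given most violated inequalities, they return a solution or a Farkas certificate in a number of iterations that is logarithmic in the condition measure of \cite{lft} and independent of $m$; see Corollary \ref{c:obl}.

\medskip
\noindent\textbf{Scope of the results.} We count iterations, that is, oracle calls. We make no claim that the new methods save arithmetic. The lower bounds concern the volume of localizers that obey \eqref{e:nest}, when the oracle may return any violated inequality. They hold even for systems whose solution set has nonempty interior. We do not know whether the logarithms in Theorem \ref{t:round} are necessary, and we do not determine the order of $T(\cE(d))$ for all $d$ tending to $1$.

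\subsection{Literature Review}

The ellipsoid method and its deep-cut variants are surveyed in \cite{bgt}. Todd \cite{todd82} observed that its update adds to the old quadratic inequality a multiple of a product of two linear inequalities. This view underlies the representation of Burrell and Todd \cite{bt}, OEA \cite{lft}, and Todd's later refinements \cite{redux}. It is also the starting point of our Section \ref{s:round}. The weight-decreasing steps of \cite{redux} reuse earlier inequalities and need not obey \eqref{e:nest}, so our lower bounds do not cover them.

The center-of-gravity method \cite{levin,newman} takes $O(nL)$ iterations by Gr\"unbaum's inequality \cite{gru}, and this order is optimal \cite{ny}. It is attained with less arithmetic in \cite{vaidya,lsw,jlsw,og}. Those methods impose no restriction on the roundness or symmetry of their localizers. Dual certificates for general cutting-plane methods are studied in \cite{nor,dvz}.

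Basu and Oertel \cite{bo} prove lower bounds for cutting-plane methods that stop according to the measure of the remaining set, with no restriction on its shape. Another line of work restricts the memory of the algorithm \cite{mssv,bzj}. Our model restricts the shape and leaves the memory free. We know of no earlier work that relates the optimal rate to $d$ or to $\varepsilon$.

Some of our tools have clear antecedents. Banaszczyk \cite{ban98} introduced the idea of deforming a convex set along successive vectors while preserving its Gaussian measure. In \cite{ban12} he controlled partial sums by truncating the set after each step. We use both ideas, with a one-sided deformation that is made possible by the choice of the query. The support function of our set plays the role of the work function in convex body chasing \cite{aggt,sellke}. Our lower bounds use resisting oracles in the manner of \cite{ny}.

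\subsection{Organization}

Section \ref{s:conic} reduces the design of a method to a homogeneous problem. Sections \ref{s:round} and \ref{s:sym} give the updates for nearly ellipsoidal and nearly symmetric bodies. Section \ref{s:upper} derives the upper bounds, and Section \ref{s:lower} the lower bounds. The lemmas are proved in the appendix.

\subsection{Notation}

A convex body is a compact convex set with nonempty interior. We put $N:=n+1$ and write $B$ for the Euclidean unit ball of $\R^N$; recall that $\vol B\le(2\pi e/N)^{N/2}$. The polar of a set $C$ is $C^\circ$, and the support function of $D$ is $h_D(X):=\sup_{y\in D}y\adj X$. For positive definite $Q$, we write $\|X\|_Q:=\sqrt{X\adj QX}$, and $\gamma_Q$ is the centered Gaussian measure with covariance $Q$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Homogenizing the problem}\label{s:conic}

In this section we scale so that $R=1$. A \emph{conic scheme} maintains convex bodies $C_t\subset\R^N$ with $0\in\inte C_t$, starting from $C_0\supseteq[-1,1]^N$. At step $t$ it announces a vector $q_t\in\R^N$, possibly zero. It then receives an arbitrary $g_t\ne0$ with $g_t\adj q_t=0$, and produces
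\begin{equation}\label{e:conic}
C_{t+1}\ \supseteq\ C_t\cap\{X:g_t\adj X\le0\}\ .
\end{equation}

A conic scheme and a height $\eta\in(0,\frac12]$ give a localization method. Write $q_t=(\bar q,q_N)$.
\begin{enumerate}
\item If $q_N\ne0$, query $x_t:=\bar q/q_N$ and pass $g_t:=(a_t,-a_t\adj x_t)$ to the scheme.
\item If $q_N=0$, query $x_t:=0$ and pass $g_t:=(0,\dots,0,-1)$ to the scheme.
\end{enumerate}
In both cases $g_t\adj q_t=0$. The localizers are the slices
\[
K_t:=\{x\in\R^n:\ \eta\,(x,1)\in C_t\}\ .
\]

\begin{Lem}\label{l:slice}
As long as $P_t\ne\emptyset$, the following hold.
\begin{enumerate}
\item[(a)] The sets $K_t$ are convex bodies and obey \eqref{e:nest}. Moreover, $K_t$ contains every $x\in\cB$ with $a_s\adj x\le a_s\adj x_s$ for all $s<t$.
\item[(b)] $\vol K_t\le2N\eta^{-n}\vol C_t$.
\item[(c)] Suppose $E/d_0\subseteq C_t\subseteq E$ for an ellipsoid $E$ centered at $0$. If $1/d_0-\eta\ge1/d$, then $K_t\in\cE(d)$.
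\item[(d)] If $-C_t\subseteq(1+\eta)C_t$ and $\eta<\frac13$, then $K_t\in\cS(3\eta)$.
\end{enumerate}
\end{Lem}

\section{Updating a nearly ellipsoidal body}\label{s:round}

Fix $d>1$ and set
\begin{gather*}
\xi:=\sqrt{20\ln N}\ ,\qquad \rho:=\sqrt N+\xi\ ,\qquad \kappa:=\min\Big\{\frac{d-1}{2\rho},\frac1\xi\Big\}\ ,\\
c:=\frac1{10\xi}\ ,\qquad \beta:=2\kappa c\ ,\qquad d_0:=1+\kappa\rho\ \le\ \frac{1+d}2\ .
\end{gather*}
The state of the scheme is a positive definite matrix $Q$ together with a compact convex set $D\subseteq\rho\,Q^{1/2}B$. It represents the body
\begin{equation}\label{e:body}
C(Q,D):=\{X\in\R^N:\ \|X\|_Q+\kappa\,h_D(X)\le1\}\ .
\end{equation}
If $0\in D$, then $0\le h_D(X)\le\rho\|X\|_Q$, so this body is within the factor $d_0$ of an ellipsoid.

\begin{algorithm}[H]
\caption{Conic scheme with nearly ellipsoidal bodies}\label{a:round}
\begin{algorithmic}[1]
\State $Q\leftarrow I/(Nd_0^2)$ and $D\leftarrow\rho\,Q^{1/2}B$.
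\State Announce $q:=Q^{-1}\int_Dy\,\mathrm d\gamma_Q(y)$. Receive $g$, and scale it so that $g\adj Q^{-1}g=1$.\label{st:ann}
\State $Q\leftarrow Q+\beta gg\adj$.\label{st:Q}
\State $D\leftarrow(D+[c,\infty)\,g)\cap\rho\,Q^{1/2}B$.\label{st:D}
\State After every $N^8$ steps, restart: $Q\leftarrow Q/d_0^2$, and then $D\leftarrow\rho\,Q^{1/2}B$.
\State Go to Step \ref{st:ann}.
\end{algorithmic}
\end{algorithm}

\begin{Rem}
Step \ref{st:Q} is the rank-one update of the ellipsoid method. On the retained side of the cut, its effect can be offset by a linear term. The ellipsoid method absorbs that term by moving its center and enlarging its radius, which limits $\beta$ to order $1/n$. Here the linear term is deposited in $D$, which is pushed a distance $c$ along $g$. In exchange, $D$ may be extended indefinitely along $g$. The announced vector makes the extension compensate for the push, as the next lemma shows.
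\end{Rem}

\begin{Lem}[Gaussian measure is nearly preserved]\label{l:gauss}
Let $D$ be compact and convex, and let $q=Q^{-1}\int_Dy\,\mathrm d\gamma_Q(y)$. If $g\adj Q^{-1}g=1$ and $g\adj q=0$, then
\[
\gamma_{Q+\beta gg\adj}\big(D+[c,\infty)\,g\big)\ \ge\ \gamma_Q(D)-2e^{-\xi^2/2}\ .
\]
\end{Lem}

\begin{Prop}\label{p:round}
Let $(Q_t,D_t)$ be the state after $t$ steps of Algorithm \ref{a:round}. The bodies $C_t:=C(Q_t,D_t)$ form a conic scheme. With $E_t:=\{X:\|X\|_{Q_t}\le1\}$, they satisfy
\[
E_t/d_0\subseteq C_t\subseteq E_t\qquad\text{and}\qquad\vol C_t\le(5d)^Ne^{-\beta t/8}\ .
\]
\end{Prop}

\begin{proof}
\emph{Roundness.} By Gaussian concentration of the Euclidean norm, the complement of $\rho\,Q^{1/2}B$ has $\gamma_Q$-measure at most $e^{-\xi^2/2}=N^{-10}$. With Lemma \ref{l:gauss}, this shows that Steps \ref{st:Q} and \ref{st:D} together lower $\gamma_Q(D)$ by at most $3N^{-10}$. Since $N\ge3$, between restarts we always have
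\[
\gamma_Q(D)\ \ge\ 1-(3N^8+1)N^{-10}\ >\ \tfrac12\ .
\]
A closed convex set that misses $0$ lies in a half-space of measure at most $\frac12$. Hence $0\in D$, which gives both inclusions.

\emph{Containment.} Initially the function in \eqref{e:body} is $d_0\|X\|_Q$, so $C_0=\sqrt N B\supseteq[-1,1]^N$. Let $(Q',D')$ result from Steps \ref{st:Q} and \ref{st:D}, and let $g\adj X\le0$. Because $|g\adj X|\le\|X\|_Q$,
\[
\|X\|_{Q'}=\sqrt{\|X\|_Q^2+\beta(g\adj X)^2}\ \le\ \|X\|_Q+\tfrac\beta2|g\adj X|\ .
\]
Also $h_{D'}(X)\le h_D(X)-c|g\adj X|$. As $\beta=2\kappa c$, the function in \eqref{e:body} does not increase at $X$. A restart replaces that function by $\|X\|_{Q'}$, which is no larger since $0\in D'$. This proves \eqref{e:conic}.

\emph{Volume.} Each step raises $\ln\det Q$ by $\ln(1+\beta)\ge\beta/2$. From $\ln N\le N/e$ we get $\xi\rho\le11N$. So a restart lowers $\ln\det Q$ by
\[
2N\ln d_0\ \le\ 2N\kappa\rho\ =\ 10N\xi\rho\beta\ \le\ 110N^2\beta\ \le\ N^8\beta/4\ .
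\]
Thus $\ln\det Q_t\ge\ln\det Q_0+\beta t/4$ for all $t$. Finally, $\vol E_0=(d_0\sqrt N)^N\vol B\le(5d)^N$.
\end{proof}

\section{Updating a nearly symmetric body}\label{s:sym}

Fix $0<\delta<\frac13$ and put $\lambda:=1+\delta$. We start from $C_0:=[-1,1]^N$. After each cut we restore a slightly shrunken reflection of the current body:
\begin{equation}\label{e:symup}
C':=\conv\Big(\big(C\cap\{X:g\adj X\le0\}\big)\ \cup\ (-C/\lambda)\Big)\ .
\end{equation}
If $-C\subseteq\lambda C$, then $C'\subseteq C$, and hence $-C'\subseteq-C\subseteq\lambda C'$. So all the bodies are polytopes with $0\in\inte C_t$ and $-C_t\subseteq\lambda C_t$. For the polar $D:=C^\circ$, the update reads
\begin{equation}\label{e:polar}
D'=\big(D+[0,\infty)\,g\big)\cap(-\lambda D)\ \supseteq\ D\ .
\end{equation}

The difficulty is that the reflection may restore almost everything that was cut off. In polar terms, $D$ cannot grow where it touches the boundary of $-\lambda D$. We therefore measure progress using pairs of nearly opposite points of $D$, where there is room to grow. Define the polytope
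\[
W(D):=\{(y,z)\in\R^N\times\R^N:\ \ y,\ \ -y-\delta z,\ \ z,\ \ -z-\delta y\ \text{ all lie in }D\}\ .
\]
Each facet $F$ of $W(D)$ arises when exactly one of these four points is confined to a facet of $D$. Let $\nu_F\in\R^N$ be the outer unit normal of that facet of $D$. The scheme announces
\begin{equation}\label{e:symq}
q:=\sum_F\vol_{2N-1}(F)\,\nu_F\ .
\end{equation}

\begin{Lem}[Potential function increase]\label{l:W}
If $g\ne0$ and $g\adj q=0$, then
\[
\vol W(D')\ \ge\ \Big(1+\frac{\pi\delta}{32}\Big)\vol W(D)\ .
\]
\end{Lem}

\begin{Prop}\label{p:sym}
The conic scheme given by \eqref{e:symup} and \eqref{e:symq} satisfies $\vol C_t\le16^Ne^{-\delta t/22}$.
\end{Prop}

\begin{proof}
The polar $D_0$ is a cross-polytope of volume $2^N/N!\ge(2/N)^N$. We have
\[
(D_0/\lambda)\times(D_0/\lambda)\subseteq W(D_0)\qquad\text{and}\qquad W(D_t)\subseteq D_t\times D_t\ .
\]
Since $1+\pi\delta/32\ge e^{\delta/11}$, Lemma \ref{l:W} gives $\vol D_t\ge e^{\delta t/22}(2/(\lambda N))^N$.

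The Blaschke--Santal\'o inequality \cite{sch} states that $\vol S\cdot\vol S^\circ\le(\vol B)^2$ for every convex body $S=-S$. Apply it to $S=\conv(C_t\cup-C_t)$, whose polar $D_t\cap-D_t$ contains $D_t/\lambda$. We obtain $\vol C_t\cdot\vol D_t\le(2\pi e\lambda/N)^N$. Hence $\vol C_t\le(\pi e\lambda^2)^Ne^{-\delta t/22}$, and $\pi e\lambda^2<16$.
\end{proof}

\section{Computational guarantees}\label{s:upper}

\subsection{Guarantees for volume reduction}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:sym}]
If $\varepsilon\le1/n$, use the central-cut ellipsoid method. Otherwise use the scheme of Section \ref{s:sym} with $\delta=\eta=\varepsilon/3$. By Lemma \ref{l:slice}(d), the localizers lie in $\cS(\varepsilon)$. By Lemma \ref{l:slice}(b) and Proposition \ref{p:sym},
\[
\vol K_t\ \le\ R^n\cdot2N\,(3n)^n\,16^N\,e^{-\varepsilon t/66}\ .
\]
Under Assumption \ref{assu}, this is at most $(2r)^n$ after $O(nL/\varepsilon)$ iterations.
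\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{t:round}]
Let $1<d\le\sqrt n$. If $d-1\le1/\sqrt n$, the central-cut ellipsoid method meets the bound. Otherwise use Algorithm \ref{a:round} with
\[
\eta:=\frac2{1+d}-\frac1d=\frac{d-1}{d(d+1)}\ .
\]
By Proposition \ref{p:round} and Lemma \ref{l:slice}, the localizers lie in $\cE(d)$ and
\[
\vol K_t\ \le\ R^n\cdot2N\,\eta^{-n}\,(5d)^N\,e^{-\beta t/8}\ .
\]
Both $d$ and $1/\eta$ are $O(\sqrt n)$, so $O(nL/\beta)$ iterations suffice. It remains to note that
\[
\frac1\beta=\max\Big\{\frac{10\,\xi\rho}{d-1},\ 5\xi^2\Big\}=O\Big(\frac{\sqrt{n\ln n}}{d-1}+\ln n\Big)\ .
\]

Now let $d\ge2\sqrt n$. Take $K\in\cS(\frac12)$, translated so that $z=0$. The symmetric body $S=K\cap-K$ satisfies $S\subseteq K\subseteq2S$. By John's theorem \cite{john}, $E\subseteq S\subseteq\sqrt nE$ for some ellipsoid $E$ centered at $0$. Thus $\cS(\frac12)\subseteq\cE(d)$, and Theorem \ref{t:sym} gives $T(\cE(d))=O(nL)$.
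\end{proof}

\subsection{Guarantees for feasible and infeasible systems}

Suppose the columns $A_i$ of $A$ have unit norm. The condition measure of \cite{lft} is
\[
\tau(A,u):=\Big|\max_x\min_i\,(u-A\adj x)_i\Big|\ .
\]
If $(P)$ is feasible, it is the radius of a largest ball of solutions. If $(P)$ is infeasible, every point violates some inequality by at least $\tau(A,u)$.

\begin{Cor}\label{c:obl}
Suppose that $\tau:=\min\{\tau(A,u),R\}>0$ and that the oracle returns a most violated inequality. Then each method above returns a solution of $(P)$ or a Farkas certificate. The number of iterations obeys the corresponding upper bound of Theorem \ref{t:round} or \ref{t:sym}, with $L=\ln(n^2R/\tau)+16$.
\end{Cor}

\begin{proof}
The methods do not depend on $r$. Suppose a method has not stopped after $t$ iterations. If $(P)$ is feasible, let $p$ be the center of a ball of solutions of radius $\tau$. Otherwise let $p$ be any point of $P_t$. In both cases $a_s\adj p+\tau\le a_s\adj x_s$ for all $s<t$.

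By Lemma \ref{l:slice}(a), whose containment also holds for the central-cut ellipsoid method, $K_t$ contains every point of $\cB$ within distance $\tau$ of $p$. These points include a cube of side $\tau/\sqrt n>2Re^{-L}$. So the target volume cannot be reached before the method stops.
\end{proof}

\section{Lower bounds}\label{s:lower}

It is convenient to work with a \emph{pinned game}. A player chooses bodies $K_t$ from a class $\cC$, subject to $K_0\supseteq\cB$ and \eqref{e:nest}, together with points $x_t$. An adversary answers with closed half-spaces $H_t$ such that $0\in\partial H_t$ and $x_t\notin\inte H_t$. The game never stops. A small perturbation turns a strategy of the adversary into a system of inequalities.

\begin{Lem}\label{l:pin}
Let $\cC$ be affinely invariant. Suppose the adversary can ensure $\vol(K_t\cap H_t)\ge v_t>0$ for all $t$ in the pinned game. Then for every method with localizers in $\cC$ and every $T$, there are a system $(P)$ and an oracle such that:
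\begin{enumerate}
\item[(a)] the solution set of $(P)$ has nonempty interior;
\item[(b)] the method does not stop in $T$ iterations, and $\vol K_t\ge v_t/2$ for all $t\le T$.
\end{enumerate}
\end{Lem}

Both of our adversaries protect the potential
\[
\Delta(K):=\max\{|\det(v_1,\dots,v_n)|:\ v_1,\dots,v_n\in K\}\ .
\]
It is monotone under inclusion, and $\Delta(K_0)\ge R^n$. If $K$ is convex and contains $0$, then $\vol K\ge\Delta(K)/n!$.

In a nearly symmetric body, the adversary can reflect one of the maximizing vectors at small cost.

\begin{Lem}[Reflecting one vector]\label{l:flip}
Let $K$ be a convex body containing $0$. Some hyperplane through $0$ bounds two closed half-spaces $H$ that both satisfy $\Delta(K\cap H)\ge\frac12\Delta(K)$. If $K\in\cS(\varepsilon)$, the same holds with the factor $e^{-7\mu}$ in place of $\frac12$, where $\mu=\max\{\varepsilon,1/n\}$.
\end{Lem}

In a nearly ellipsoidal body, the adversary instead slides all $n$ vectors together. A slide of length $O(d/n)$ evades one query, and the slides can be chosen so that their lengths add in squares.

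\begin{Lem}[Sliding all vectors]\label{l:slide}
Suppose $K_s\in\cE(d)$ in the pinned game. The adversary can answer the queries $x_t$ for $s\le t<s+\lfloor n/2\rfloor$ so that, for each such $t$,
\[
\Delta(K_s\cap H_s\cap\dots\cap H_t)\ \ge\ e^{-7d\sqrt n}\,\Delta(K_s)\ .
\]
\end{Lem}

\begin{proof}[Proof of the lower bounds in Theorems \ref{t:round} and \ref{t:sym}]
Suppose that, for some $\alpha>0$, the adversary can ensure
\begin{equation}\label{e:alpha}
\Delta(K_t\cap H_t)\ \ge\ R^ne^{-\alpha t-7n}\qquad\text{for all }t\ .
\end{equation}
Since $2\,n!\le n^n$, Lemma \ref{l:pin} gives a run with $\vol K_t\ge(R/n)^ne^{-\alpha t-7n}$. In this run, $\vol K_t\le(2r)^n$ forces
\[
\alpha t\ \ge\ n\,(L-\ln(2n)-7)\ \ge\ nL/2\ .
\]
Hence $T(\cC)\ge nL/(2\alpha)$.

For $\cS(\varepsilon)$, the adversary takes the hyperplane of Lemma \ref{l:flip} and returns a side whose interior misses $x_t$. This gives \eqref{e:alpha} with $\alpha=7\mu$. For arbitrary bodies the same strategy gives $\alpha=\ln2$, which covers $\cE(d)$ with $d\ge2\sqrt n$.

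For $\cE(d)$ with $d\le\sqrt n$, the adversary applies Lemma \ref{l:slide} to consecutive blocks of $\lfloor n/2\rfloor\ge n/3$ queries. By \eqref{e:nest}, $K_t\cap H_t$ contains the intersection in that lemma. Therefore
\[
\Delta(K_t\cap H_t)\ \ge\ R^n\exp\big(-7d\sqrt n\,(3t/n+1)\big)\ ,
\]
which gives \eqref{e:alpha} with $\alpha=21d/\sqrt n$.
\end{proof}

\appendix

\section{Proofs of Results}

\subsection{Proof for Section \ref{s:conic}}

\begin{proof}[Proof of Lemma \ref{l:slice}]
(a) If $a_s\adj x\le a_s\adj x_s$, then $g_s\adj(x,1)\le0$ in both cases of the construction. This applies to every $x\in H_s$, so \eqref{e:conic} implies \eqref{e:nest}. By induction, $(x,1)\in C_t$ for every $x\in\cB$ that satisfies these inequalities for all $s<t$. As $0\in\inte C_t$, the point $\eta(x,1)$ is then interior to $C_t$, and $x\in\inte K_t$. In particular, fixing $p\in P_t$, we have $(p,1)\in C_t$ and $p\in\inte K_t$.

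(b) The body $C_t$ contains the pyramid with base $\eta(K_t\times\{1\})$ and apex $(p,1)$. Its volume is $(1-\eta)\eta^n\vol K_t/N$.

(c) Write $E=\{X:\|X\|_Q\le1\}$, and let $h$ be the minimum of $\|X\|_Q$ on the hyperplane $X_N=\eta$. Then $h\le\eta\|(p,1)\|_Q\le\eta$. The hyperplane meets $E$ and $E/d_0$ in concentric $\|\cdot\|_Q$-balls. Their radii are $\sqrt{1-h^2}\le1$ and $\sqrt{d_0^{-2}-h^2}\ge1/d_0-\eta\ge1/d$.

(d) Let $x\in K_t$, and put $\lambda:=1+\eta$ and $s:=(1-\eta)/(\lambda+\eta)$. Both $-\eta(x,1)/\lambda$ and $(p,1)$ lie in $C_t$. Combine them with the weights $\lambda s$ and $1-\lambda s=\eta(1+s)$. The result is $\eta\,(p-s(x-p),\,1)$. Hence $p-s(K_t-p)\subseteq K_t$, and $s=(1-\eta)/(1+2\eta)\ge1-3\eta$.
\end{proof}

\subsection{Proof for Section \ref{s:round}}

\begin{proof}[Proof of Lemma \ref{l:gauss}]
After a linear change of variables, $Q=I$ and $g=e_1$. The hypothesis $g\adj q=0$ becomes $\int_Dy_1\,\mathrm d\gamma_I=0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

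Consider a line parallel to $e_1$ that meets $D$ in the interval $[a,b]$. It meets $D+[c,\infty)e_1$ in $[a+c,\infty)$. The new measure has variance $1+\beta$ along $e_1$ and is unchanged in the other coordinates. So, with $a':=(a+c)/\sqrt{1+\beta}$, the mass on this line changes by
\begin{equation}\label{e:line}
\big(1-\Phi(a')\big)-\big(\Phi(b)-\Phi(a)\big)=\big(1-\Phi(b)\big)-\big(\Phi(a')-\Phi(a)\big)\ .
\end{equation}
We claim that for all real $a$ and $b$,
\begin{equation}\label{e:two}
1-\Phi(b)\ \ge\ \frac{\varphi(b)}{4\xi}-e^{-\xi^2/2}\ ,\qquad
\Phi(a')-\Phi(a)\ \le\ \frac{\varphi(a)}{4\xi}+e^{-\xi^2/2}\ .
\end{equation}

For the first inequality, the right side is negative if $b>\xi$. If $b\le\xi$ and $0\le s\le1/\xi$, then $\varphi(b+s)\ge e^{-9/8}\varphi(b)\ge\varphi(b)/4$, because $\xi\ge2$. Integrating over $s$ proves it.

For the second, put $h:=1/(5\xi)$. Since $\beta\le1/(5\xi^2)$, for $|a|\le\xi$ we have $a'-a\le c+\xi\beta/2\le h$. Hence
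\[
\Phi(a')-\Phi(a)\ \le\ he^{\xi h}\varphi(a)\ \le\ \frac{\varphi(a)}{4\xi}\ .
\]
If $a>\xi$, the difference is at most $1-\Phi(\xi)\le e^{-\xi^2/2}$. If $a<-\xi$, then $a'\le-\xi+h$, because $a'$ increases with $a$. The difference is then at most $\frac12e^{-(\xi-h)^2/2}\le e^{-\xi^2/2}$. This proves \eqref{e:two}.

Thus \eqref{e:line} is at least $(\varphi(b)-\varphi(a))/(4\xi)-2e^{-\xi^2/2}$. Now integrate over the lines that meet $D$, with respect to the Gaussian measure of the other coordinates. Since $\varphi(a)-\varphi(b)=\int_a^bs\varphi(s)\,\mathrm ds$, the first term integrates to $-\frac1{4\xi}\int_Dy_1\,\mathrm d\gamma_I=0$.
\end{proof}

\subsection{Proof for Section \ref{s:sym}}

We use the following case of Berwald's inequality \cite{ber}. If $\psi\ge0$ is concave on a convex body $\Omega\subset\R^k$, then
\begin{equation}\label{e:ber}
\vol\Omega\int_\Omega\psi^2\ \le\ \frac{2(k+1)}{k+2}\Big(\int_\Omega\psi\Big)^2\ \le\ 2\Big(\int_\Omega\psi\Big)^2\ .
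\end{equation}

\begin{proof}[Proof of Lemma \ref{l:W}]
Assume $\|g\|=1$ and write $W=W(D)$. Put
\[
\omega_1=(1,0),\quad\omega_2=(-1,-\delta),\quad\omega_3=(0,1),\quad\omega_4=(-\delta,-1)\ .
\]
For $Y=(y,z)$, let $Y_i:=\omega_{i1}y+\omega_{i2}z$. Then $W=\{Y:Y_1,\dots,Y_4\in D\}$, and
\begin{equation}\label{e:rel}
Y_1+Y_2+\delta Y_3=0\ ,\qquad Y_3+Y_4+\delta Y_1=0\ .
\end{equation}

\emph{Step 1: points gained.} Suppose that $Y_i\in D+[0,\infty)g$ for one index $i$, and $Y_j\in D$ for the other three. By \eqref{e:rel}, $-Y_i\in D+\delta D=\lambda D$. So $Y_i\in D'$ by \eqref{e:polar}, and $Y\in W(D')$.

\emph{Step 2: planar sections.} Let $\Pi:=\{(\zeta_1g,\zeta_2g):\zeta\in\R^2\}$, and let $\Omega$ be the orthogonal projection of $W$ onto $\Pi^\perp$. In the coordinates $\zeta$, the section of $W$ over $\bar Y\in\inte\Omega$ is the polygon
\[
M=\{\zeta:\ l_i\le\omega_i\adj\zeta\le r_i\ \text{ for } i=1,\dots,4\}\ ,\qquad[l_i,r_i]:=\{s:\bar Y_i+sg\in D\}\ .
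\]
Let $\ell_i\ge0$ be the length of its edge with outer normal $\omega_i$, and put $\ell:=\ell_1+\dots+\ell_4$. Let $\psi$ be the square root of its area. Then $\vol W=\int_\Omega\psi^2$, and $\psi$ is concave by the Brunn--Minkowski theorem \cite{sch}.

\emph{Step 3: area gained in a section.} Any two of the eight directions $\pm\omega_j$ make an angle of at least $\theta:=\arctan\delta$. On the edge with outer normal $\omega_i$, erect outward an isosceles triangle with base angles $\theta$. Its area is $\delta\ell_i^2/4$. A half-plane that contains the edge, and whose outer normal makes an angle of at least $\theta$ with $\omega_i$, contains the whole triangle.

The interior of the triangle therefore violates only the inequality $\omega_i\adj\zeta\le r_i$. So the triangles and $M$ have disjoint interiors, and by Step 1 they all lie in $W(D')$. Using Cauchy--Schwarz twice,
\begin{equation}\label{e:gain}
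\vol W(D')-\vol W\ \ge\ \frac\delta4\int_\Omega\sum_i\ell_i^2\ \ge\ \frac\delta{16}\int_\Omega\ell^2\ \ge\ \frac{\delta}{16\vol\Omega}\Big(\int_\Omega\ell\Big)^2\ .
\end{equation}

\emph{Step 4: the role of $q$.} A facet $F$ that comes from the condition $Y_i\in D$ has outer unit normal $(\omega_{i1}\nu_F,\omega_{i2}\nu_F)/\|\omega_i\|$. The index $i$ is determined by $F$, as no two of the $\omega_j$ are parallel. The projection of this normal onto $\Pi$ is $(g\adj\nu_F)\,\omega_i/\|\omega_i\|$.

If $g\adj\nu_F=0$, then $F$ meets only a null set of sections. Otherwise it cuts out edges with outer normal $\operatorname{sign}(g\adj\nu_F)\,\omega_i$. By the coarea formula, their lengths integrate over $\Omega$ to $|g\adj\nu_F|\vol_{2N-1}(F)$.

The condition $g\adj q=0$ thus says that the edges with normals $+\omega_i$ carry exactly half of the integrated perimeter. By the isoperimetric inequality, each section has perimeter at least $2\sqrt\pi\,\psi$. Hence $\int_\Omega\ell\ge\sqrt\pi\int_\Omega\psi$. By \eqref{e:ber}, the right side of \eqref{e:gain} is at least $\frac{\pi\delta}{32}\int_\Omega\psi^2=\frac{\pi\delta}{32}\vol W$.
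\end{proof}

\subsection{Proofs for Section \ref{s:lower}}

\begin{proof}[Proof of Lemma \ref{l:pin}]
We maintain a map $f_t(x)=\sigma_tx+p_t$ with $0<\sigma_t\le1$, $\sigma_t^n>\frac12$, and $p_t\in\inte P_t$. The map $f_0$ is the identity. At step $t$ we present $f_t^{-1}(K_t)$ and $f_t^{-1}(x_t)$ to the pinned adversary. Let $H$ be the image of its answer under $f_t$. Then $p_t\in H$, $x_t\notin\inte H$, and $\vol(K_t\cap H)\ge v_t/2$.

Let $f$ be a homothety with ratio less than $1$, centered at an interior point of $K_t\cap H$, and put $f_{t+1}:=f\circ f_t$. Choose the ratio so close to $1$ that $\sigma_{t+1}^n>\frac12$ and $p_{t+1}\in\inte P_t$. The half-space $f(H)$ lies in $\inte H$. The oracle returns the half-space $H_t$ midway between $f(H)$ and $H$.

Then $x_t\notin H_t$ and $p_{t+1}\in\inte P_{t+1}$, so the method does not stop. Also $f(K_t\cap H)\subseteq K_t\cap H_t\subseteq K_{t+1}$, so $f_{t+1}^{-1}(K_{t+1})$ is a legal next move in the pinned game. Finally, let $(P)$ consist of the box and the inequalities returned up to step $T$.
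\end{proof}

\begin{proof}[Proof of Lemma \ref{l:flip}]
Choose linear coordinates in which $e_1,\dots,e_n\in K$ attain $\Delta(K)=1$. Each side of the hyperplane $x_1=x_2$ contains $\frac12(e_1+e_2),e_3,\dots,e_n$ and one of $e_1,e_2$. This gives the factor $\frac12$. It also settles the second claim when $\mu\ge\frac1{10}$, since then $e^{-7\mu}<\frac12$.

Let $\mu<\frac1{10}$ and $s:=1-\varepsilon$, and let $z$ be the point in the definition of $\cS(\varepsilon)$. Then $w_i:=(1+s)z-se_i\in K$ for all $i$. Put $j:=\min\{n,\lceil1/\varepsilon\rceil\}$, with $j=n$ if $\varepsilon=0$. We have $1/j\le\mu$. Since $(j-1)\varepsilon\le1$ and $\varepsilon<\frac1{10}$, we also have $s^{1-j}\le3$. By maximality,
\[
1\ \ge\ |\det(w_1,\dots,w_j,e_{j+1},\dots,e_n)|\ =\ s^{j-1}\,\Big|(1+s)\sum_{i\le j}z_i-s\Big|\ .
\]
So $(1+s)\sum_{i\le j}z_i\le4$, and $(1+s)z_i\le4\mu$ for some $i\le j$. The $i$th coordinate of $w_i$ is then at most $-(1-5\mu)$.

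Take the hyperplane $x_i=0$. One side contains $e_1,\dots,e_n$. The other contains the same vectors with $e_i$ replaced by $w_i$. Their determinant has absolute value at least $1-5\mu\ge e^{-7\mu}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:slide}]
Write $K=K_s$, with $z+E\subseteq K\subseteq z+dE$. Let $|\cdot|_E$ be the Euclidean norm with unit ball $E$, and $\langle\cdot,\cdot\rangle_E$ its inner product. Let $v_1,\dots,v_n\in K$ attain $\Delta(K)$.

\emph{Step 1: making room.} Put $\theta_0:=3d/\sqrt n$, and let $\zeta$ be the sum of the coordinates of $z$ in the basis $(v_i)$. Since $2(1+\theta_0\zeta)-(1+2\theta_0\zeta)=1$, some $\theta\in\{\theta_0,2\theta_0\}$ has $|1+\theta\zeta|\ge\frac13$. Set $w_i:=(v_i+\theta z)/(1+\theta)$. Then
\begin{equation}\label{e:room}
|\det(w_1,\dots,w_n)|=\frac{|1+\theta\zeta|}{(1+\theta)^n}\,\Delta(K)\ \ge\ \tfrac13e^{-6d\sqrt n}\Delta(K)\ \ge\ e^{-7d\sqrt n}\Delta(K)\ .
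\end{equation}
By convexity, $w_i+b\in K$ whenever $|b|_E\le\theta/(1+\theta)$. Also $|w_i-w_j|_E\le2d/(1+\theta)$.

\emph{Step 2: the strategy.} From now on, coordinates refer to the basis $(w_i)$. The adversary keeps a vector $b$ with $\sum_ib_i=0$, initially zero. It also keeps a set of frozen indices, initially empty. The vectors $w_i+b$ have the same determinant as the $w_i$. The coordinates of a point $x$ in the basis $(w_i+b)$ are
\[
\lambda_i(x)=x_i-b_i\sum_lx_l\ ,\qquad\text{and}\qquad\sum_i\lambda_i(x)=\sum_lx_l\ .
\]
A query $x$ is answered as follows.
\begin{enumerate}
\item If $\lambda_i(x)\le0$ for some $i$, freeze $i$ and return $\{\lambda_i\ge0\}$.
\item Otherwise all $\lambda_i(x)$ are positive; call their sum $S$. At least $n/2+1$ indices are not frozen, so two of them, $i$ and $j$, have $\lambda_i(x),\lambda_j(x)\le2S/n$. Name them so that $\langle b,w_i-w_j\rangle_E\le0$, and replace $b$ by $b+\frac2n(w_i-w_j)$. This lowers $\lambda_i(x)$ by $2S/n$, so now $\lambda_i(x)\le0$. Freeze $i$ and return $\{\lambda_i\ge0\}$.
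\end{enumerate}
Each answer is legal in the pinned game.

\emph{Step 3: the vectors survive.} Once $i$ is frozen, $b_i$ never changes, and so neither does the function $\lambda_i$. The current vectors $w_l+b$ therefore lie in every half-space returned so far. By the sign choice in case 2, each slide increases $|b|_E^2$ by at most its own squared length. Thus
\[
|b|_E\ \le\ \sqrt{\frac n2}\cdot\frac2n\cdot\frac{2d}{1+\theta}\ =\ \frac{\sqrt8\,d}{\sqrt n\,(1+\theta)}\ \le\ \frac\theta{1+\theta}\ .
\]
So the vectors $w_l+b$ also lie in $K$, and \eqref{e:room} completes the proof.
\end{proof}

\end{document}
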